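# Optimal Rates for Quasi-Randomization Estimation from Non-probability Samples without Common Support

Claude

*Autonomous unpublished manuscript*

**Abstract.** Participation probabilities for a non-probability sample are usually estimated with the help of a reference probability sample. The standard theory requires the inclusion probabilities within each sample to have the same order, which excludes low overlap between the samples. We remove this requirement. Under a leverage condition, we prove finite-sample bounds for implicit logistic regression (ILR) and for the resulting weighted mean, allowing arbitrarily small participation probabilities, zero reference probabilities and dependent sampling. The rates are explicit functions of the population. We prove matching lower bounds around every such population, for Poisson samples that are not nearly a census and for all estimators based on the two samples alone. We also show that, with heavy-tailed reference weights, ILR keeps the square-root rate, while every method that uses only the inputs of the pseudo-likelihood approaches is polynomially slower in the worst case.

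**Keywords:** Data combining, non-probability sample, participation probabilities, low overlap, local minimax rate.

## 1. Introduction

Weighting by inverse inclusion probabilities has been the basis of survey estimation since Horvitz and Thompson (1952). Basu (1971) made its weakness famous with the example of a circus owner who selects one elephant using very unequal probabilities. In the discussion of that essay, Hájek proposed the ratio form of the estimator that is used today. A survey designer can avoid the difficulty by controlling the probabilities. The analyst of a web panel or an administrative file has no such control, and must also estimate the probabilities, typically from a reference survey planned for another purpose.

Several quasi-randomization methods are available for this task. Chen, Li and Wu (2020), hereafter CLW, and Wang, Valliant and Li (2021) use pseudo-likelihoods containing the reference weights. Building on Elliott (2009), Beresovsky (2019) and Savitsky et al. (2023) instead model the origin of a record in the two stacked samples. This is implicit logistic regression (ILR).

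Beresovsky, Gershunskaya and Savitsky (2023), hereafter BGS, compare CLW, ILR and a pseudo-likelihood version of ILR called PILR. Their main theorem gives asymptotic variances and the common rate $\min(n_c,n_r)^{-1/2}$, where $n_c$ and $n_r$ are the two sample sizes. It assumes that, for every unit in a population of size $N$, the participation and reference probabilities satisfy
$$
c_1\le N\pi_{ci}/n_c\le c_2,\qquad c_1\le N\pi_{ri}/n_r\le c_2. \tag{1}
$$
BGS find numerically that ILR has its largest advantage under low overlap. Condition (1), however, limits how low the overlap can be, and it fails for the normal covariate in their simulations.

Later work has concentrated on improving the asymptotic variance. Beaumont et al. (2024) improve CLW using best linear unbiased estimation. They, and Kim and Kwon (2024), also develop conditional likelihoods, for which Leedy and Kim (2026) obtain normal limits on the same scale $\min(n_c,n_r)^{-1/2}$. Morikawa and Kim (2026) derive efficiency bounds when a population frame is available and the probabilities are bounded away from zero. To our knowledge, the attainable accuracy without a condition like (1) has not been determined.

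We determine it here, up to constants. Condition (1) is replaced by a leverage condition, and $\min(n_c,n_r)^{-1/2}$ is replaced by rates computed from the population at hand. ILR attains these rates without trimming or tuning. The matching lower bound allows competing estimators to know which units belong to both samples. We then exhibit a class of populations on which ILR has rate $n_r^{-1/2}$, while the best rate obtainable from the data used by CLW and PILR is $n_r^{-\eta/(1+\eta)}$. Here $\eta\in(0,1)$ can be arbitrarily small.

Several ingredients come from other fields. Harmonic-mean measures of overlap appear in Bennett (1976) and Meng and Wong (1996). For unnormalized models, Riou-Durand and Chopin (2018) show that a logistic classifier has smaller asymptotic variance than an importance-weighted likelihood. Ryu, Shah and Wornell (2024) give finite-sample bounds in that setting which depend on worst-case density ratios. Slow convergence of inverse weighting is studied by Khan and Tamer (2010). The term $\omega$ below is a finite population version of the rate of Ma et al. (2022) for known probabilities, and Mou et al. (2023) prove instance-wise optimality without overlap under an outcome model. In our problem there is no outcome model, and both the participation probabilities and the covariate distribution are unknown.

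Section 2 describes the estimators and proves an inequality for the ILR likelihood. Section 3 contains the rates, the lower bound and the comparison of methods. Section 4 gives concluding remarks. The theorems of Section 3 are proved in the appendices.

## 2. Estimation of participation probabilities

### 2.1 Setup and notation

The population $U=\{1,\dots,N\}$ is fixed, with covariates $x_i\in\mathbb R^p$, outcomes $y_i$ and mean $\mu=N^{-1}\sum y_i$. Sums without a range are over $U$. The convenience sample $S_c$ and the reference sample $S_r$ have indicators $I_{ci}$ and $I_{ri}$, with
$$
EI_{ci}=\pi_{ci}\in(0,1),\qquad EI_{ri}=\pi_{ri}\in[0,1].
$$
The expected sizes are $n_c=\sum\pi_{ci}$ and $n_r=\sum\pi_{ri}$. We observe $y_i$ on $S_c$. As ILR requires, we observe $(x_i,\pi_{ri})$ on both samples.

We use two conditions on the sampling, each with a constant $\kappa\ge1$ and required for all real $a_i,b_i$.

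**D1.** $\operatorname{Var}\sum(a_iI_{ci}+b_iI_{ri})\le\kappa\sum(\pi_{ci}a_i^2+\pi_{ri}b_i^2)$.

**D2.** $\kappa\log E\exp\{\kappa^{-1}\sum(a_iI_{ci}+b_iI_{ri})\}\le\sum\{\pi_{ci}(e^{a_i}-1)+\pi_{ri}(e^{b_i}-1)\}$.

A second-order expansion at zero shows that D2 implies D1. Our rates need only D1. Condition D2 serves to control the ILR likelihood globally.

*Remark 1.* Consider D2 for one sample. If $\log E\prod z_i^{I_i}$ is concave on the positive orthant, its tangent plane at $(1,\dots,1)$ gives D2 with $\kappa=1$. This tangent argument underlies the entropic independence of Anari et al. (2022). It applies to Poisson sampling. It also applies to fixed-size strongly Rayleigh designs, whose generating polynomials are homogeneous and real stable, hence log-concave (Gårding, 1959). These include simple random, conditional Poisson and Sampford sampling (Brändén and Jonasson, 2012). Independent stratification preserves the property.

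Suppose clusters are drawn by such a design and, independently within each selected cluster, a set $A$ of at most $\kappa$ units is taken. Jensen's inequality gives
$$
\exp\Big(\kappa^{-1}\sum_{i\in A} a_i\Big)\le1+\kappa^{-1}\sum_{i\in A}(e^{a_i}-1).
$$
Taking expectations within clusters and then applying D2 to the clusters gives D2 with constant $\kappa$. Finally, two samples that each satisfy D2 with $\kappa$ satisfy it jointly with $\kappa$ if they are independent. By the Cauchy–Schwarz inequality, they do so with $2\kappa$ under arbitrary dependence.

### 2.2 The estimators

For a candidate vector $f\in(0,1)^N$ of participation probabilities, the ILR log-likelihood is
$$
\ell(f)=\sum_{i\in S_c}\log\frac{f_i}{f_i+\pi_{ri}}+\sum_{i\in S_r}\log\frac{\pi_{ri}}{f_i+\pi_{ri}}.
$$
In the logistic model, $f_i=\pi_{ci}(\gamma)$ with $\operatorname{logit}\pi_{ci}(\gamma)=x_i^T\gamma$. The true parameter is $\beta$, and quantities written without an argument are evaluated at $\beta$. With $\pi_{zi}(\gamma)=\pi_{ci}(\gamma)/\{\pi_{ci}(\gamma)+\pi_{ri}\}$, the score is
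$$
S(\gamma)=\sum\big[I_{ci}\{1-\pi_{zi}(\gamma)\}-I_{ri}\pi_{zi}(\gamma)\big]\{1-\pi_{ci}(\gamma)\}x_i. \tag{2}
$$
The log-likelihood need not be concave in $\gamma$. We therefore also consider
$$
\tilde S(\gamma)=\sum\big[I_{ci}\{1-\pi_{zi}(\gamma)\}-I_{ri}\pi_{zi}(\gamma)\big]x_i. \tag{3}
$$
This is an unbiased estimating function of the general type considered by CLW and Beaumont et al. (2024). It is the gradient of a concave function, so its zero can be found by convex optimization.

The Hájek estimator of the mean is
$$
\hat\mu(\gamma)=\sum_{i\in S_c}\frac{y_i}{\pi_{ci}(\gamma)}\Big/\sum_{i\in S_c}\frac1{\pi_{ci}(\gamma)},
$$
set to $1/2$ if $S_c$ is empty.

### 2.3 An inequality for the stacked-sample likelihood

The function $\ell$ is in general not the log-density of the data. It nevertheless satisfies a likelihood inequality in terms of
$$
\Delta(f)=\sum\frac{\pi_{ri}(\sqrt{f_i}-\sqrt{\pi_{ci}})^2}{f_i+\pi_{ri}}.
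$$
The pseudo-dimension of a class $\mathcal F\subset(0,1)^N$ is the VC dimension of the sets $\{(i,t):f_i>t\}$, $f\in\mathcal F$. For the logistic model it is at most $p$. The proof below adapts the bracketing method of Wong and Shen (1995).

**Theorem 2.1.** *Assume D2, and let $\mathcal F$ have pseudo-dimension at most $V$. With probability at least $1-\alpha$, every $f\in\mathcal F$ satisfies*
$$
\ell(f)-\ell(\pi_c)\le-\Delta(f)+5+2\kappa\{2V\log(3N)+\log(1/\alpha)\}.
$$

*Proof.* Units with $\pi_{ri}=0$ contribute to neither $\ell$ nor $\Delta$, so we discard them. Put $q_i=\pi_{ci}+\pi_{ri}$. Define acute angles by $\sin^2\phi_i(f)=f_i/(f_i+\pi_{ri})$, and write $\phi_i=\phi_i(\pi_c)$. Direct calculation gives
$$
\Delta(f)=\sum q_i\sin^2\{\phi_i(f)-\phi_i\}\le2h(f),\qquad h(f):=\sum q_i[1-\cos\{\phi_i(f)-\phi_i\}]. \tag{4}
$$
Let $\epsilon=1/(2N)$, so that $\epsilon\sum q_i\le1$. Group the members of $\mathcal F$ by the values of the indicators $1\{\phi_i(f)>k\epsilon\}$, $i\le N$, $k\le4N$. By Sauer's (1972) lemma, a class of VC dimension $V$ has at most $(M+1)^V$ traces on $M$ points. There are thus at most $(3N)^{2V}$ groups. Within a group, corresponding angles differ by at most $\epsilon$.

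Choose $f^0$ in a group and set
$$
e^{a_i}=\frac{\sin\phi_i(f^0)+\epsilon}{\sin\phi_i},\qquad e^{b_i}=\frac{\cos\phi_i(f^0)+\epsilon}{\cos\phi_i},\qquad Z=\sum(a_iI_{ci}+b_iI_{ri}).
$$
Every $f$ in the group has $\ell(f)-\ell(\pi_c)\le2Z$ and $h(f)\le h(f^0)+1$. Since $\pi_{ci}=q_i\sin^2\phi_i$ and $\pi_{ri}=q_i\cos^2\phi_i$, condition D2 gives
$$
\kappa\log Ee^{Z/\kappa}\le-h(f^0)+\sqrt2.
$$
Markov's inequality and a union bound show that, with probability at least $1-\alpha$, every group has
$$
Z\le-h(f^0)+\sqrt2+\kappa\log\{(3N)^{2V}/\alpha\}.
$$
Now apply (4) and $2+2\sqrt2<5$. ∎

*Remark 2.* If $\pi_c\in\mathcal F$, any maximizer $\hat f$ of $\ell$ has $\Delta(\hat f)=O_p(\kappa V\log N)$. This requires no assumption on the inclusion probabilities. It covers the spline and tree models that BGS suggest as extensions.

## 3. Theoretical properties

### 3.1 Rates of convergence without common support

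From now on the logistic model is assumed to hold. Define
$$
s_i=1-\pi_{ci},\qquad m_i=\frac{\pi_{ci}\pi_{ri}}{\pi_{ci}+\pi_{ri}},\qquad H=\sum m_is_i^2x_ix_i^T.
$$
The weight $m_i$ lies between $\frac12\min(\pi_{ci},\pi_{ri})$ and $\min(\pi_{ci},\pi_{ri})$. The matrix $H$ is the matrix $H_{ILR}$ of BGS, and we assume that it is nonsingular. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|v\|_H^2=v^THv$.

Three quantities describe the population. The first is the largest leverage,
$$
\lambda=\max_i\|\xi_i\|^2,\qquad \xi_i=H^{-1/2}x_i.
$$
The condition $\lambda\to0$, an analogue of Huber's (1973) condition in regression, takes the place of (1).

The second measures the error due to unobserved outcomes. For $a\in\mathbb R^N$, let
$$
\begin{aligned}
\omega(a)&=\frac1N\max\Big\{\sum a_id_i:\ \max_i|d_i|\le1,\ \sum\pi_{ci}d_i^2\le1\Big\}\\
&=\frac1N\min_{a'+a''=a}\Big\{\sum|a_i'|+\Big(\sum (a_i'')^2/\pi_{ci}\Big)^{1/2}\Big\}.
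\end{aligned}\tag{5}
$$
The two forms agree because the dual of a maximum of two norms is the infimal convolution of their duals. The first form shows that $\omega(a)$ is nondecreasing in each $|a_i|$. Put $\omega=\omega(1,\dots,1)$.

The third measures the error due to estimating the weights. Only relative weights matter to the Hájek estimator, so it is built from differences between units:
$$
\delta_{ij}=\|s_i\xi_i-s_j\xi_j\|+\|s_i\xi_i\xi_i^T-s_j\xi_j\xi_j^T\|,\qquad
\delta_i=\frac1N\sum_j\delta_{ij},\qquad \rho=\frac1N\sum_i\delta_i.
$$
In particular, $\rho\le2(\sqrt\lambda+\lambda)$.

**Theorem 3.1 (Rates of the estimators).** *Assume D1. There are absolute constants $C,c,c_0>0$ for which the following statements hold for every $R\ge1$.*

*(a) Outside an event of probability at most $C\kappa p(\lambda+R^{-2})$, the ILR score (2) has exactly one zero $\hat\beta$ in the region $\|\gamma-\beta\|_H\le c_0\lambda^{-1/2}$, and*
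$$
\|\hat\beta-\beta\|_H\le R.
$$
*Under D2, $\hat\beta$ is the unique global maximizer of the ILR likelihood, outside a further event of probability at most $C(3N)^{2p}e^{-c/(\kappa\lambda)}$.*

*(b) Suppose $\sum m_ix_ix_i^T\preceq KH$. Outside an event of probability at most $C\kappa Kp(\lambda+R^{-2})$, the function (3) has exactly one zero $\tilde\beta$ in $\mathbb R^p$, and $\|\tilde\beta-\beta\|_H\le R$.*

*(c) If all $y_i\in[0,1]$ and $R\le\lambda^{-1/2}$, then any estimator $\bar\beta$ satisfies*
$$
E\big[\,|\hat\mu(\bar\beta)-\mu|\;1\{\|\bar\beta-\beta\|_H\le R\}\big]\le C(\sqrt\kappa\,\omega+R^2\rho).
$$

*(d) Consider any sequence of populations with $p$ and $\kappa$ fixed and $\lambda\to0$. Then*
$$
H^{1/2}(\hat\beta-\beta)=H^{-1/2}S(\beta)+O_p(\sqrt\lambda)=O_p(1), \tag{6}
$$
*and, for outcomes in $[0,1]$,*
$$
\hat\mu(\hat\beta)-\mu=O_p(\omega+\rho). \tag{7}
$$
*For arbitrary outcomes, put $\tilde y_i=y_i-\mu$, $M_y=N^{-1}\sum|\tilde y_i|$ and $b=H^{-1}\sum s_i\tilde y_ix_i$. If also $\omega\to0$, then (7) holds with rate $\omega(\tilde y)+N^{-1}\sum|\tilde y_i|\delta_i$, and*
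$$
\hat\mu(\hat\beta)-\mu=\frac1N\Big\{\sum_{i\in S_c}\frac{\tilde y_i}{\pi_{ci}}-b^TS(\beta)\Big\}+O_p\big[(\omega+\sqrt\lambda)\{\omega(\tilde y)+\sqrt\lambda M_y\}\big]. \tag{8}
$$

The proof is given in Appendix A.

*Remark 3.* The ILR result of BGS is recovered as a special case. Assume (1), together with the usual bounds that their statement leaves implicit: bounded covariates, a bounded second moment of $y$, and positive lower bounds on the $s_i$ and on the eigenvalues of $N^{-1}\sum x_ix_i^T$. With $n=\min(n_c,n_r)$, we have $H\asymp nI$, $\lambda=O(1/n)$ and $\omega+\omega(\tilde y)=O(n_c^{-1/2})$. Both errors are then $O_p(n^{-1/2})$, and the remainder in (8) is $O_p(1/n)$. When $S_c$ is a Poisson sample independent of $S_r$, the variances of the leading terms in (6) and (8) give the formulas of BGS.

### 3.2 Optimality of the rates

We next show that the rates cannot be improved near any given population. We exclude convenience samples that are nearly a census by assuming
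$$
\sum m_ix_ix_i^T\preceq KH,\qquad n_c\le(1-1/K)N. \tag{9}
$$
It is sufficient that $\max_i\pi_{ci}\le1-K^{-1/2}$. Condition (9) places no lower bound on any inclusion probability.

Fix $(U,\beta)$. A *replicate* $U'$ of $U$ consists of $k_i\ge0$ copies of each unit $i$, each copy inheriting $(x_i,\pi_{ri})$. Primes denote quantities computed from $U'$ and a parameter $\beta'$. Let $\mathcal N_L$ be the set of triples $(U',\beta',y')$ with outcomes in $[0,1]$ such that
$$
\begin{gathered}
\|\beta'-\beta\|_H\le1,\qquad N/2\le N'\le2N,\qquad H/2\preceq H'\preceq2H,\\
\omega'+\rho'\le L(\omega+\rho),\qquad \sum_i k_im_i'x_ix_i^T\preceq LH'.
\end{gathered}\tag{10}
$$
Up to constants, no member of $\mathcal N_L$ has worse rates in Theorem 3.1 than $(U,\beta)$ has.

In the next theorem, an estimator is any function of the unordered list of records $(x_i,\pi_{ri},I_{ci},I_{ri},I_{ci}y_i)$, $i\in S_c\cup S_r$. It thus knows which units are in both samples. It may also depend on the center $(U,\beta)$, but it is not given the size or any other total of $U'$.

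**Theorem 3.2 (Local minimax lower bound).** *Let the samples be independent Poisson samples. There are constants $L,c,\lambda_0>0$, depending only on $p$ and $K$, with the following property. If $(U,\beta)$ satisfies (9) and $\lambda\le\lambda_0$, then for every estimator $T$ and every $a\in\mathbb R^p$,*
$$
\sup_{\mathcal N_L}P\big\{|T-a^T\beta'|\ge c\,(a^TH^{-1}a)^{1/2}\big\}\ge\frac13,
\qquad
\sup_{\mathcal N_L}P\big\{|T-\mu'|\ge c\,(\omega+\rho)\big\}\ge\frac13.
$$

The proof is given in Appendix B.

On $\mathcal N_L$ we have $\lambda'\le2\lambda$. Theorem 3.1 therefore shows that both lower bounds are attained in order, uniformly over $\mathcal N_L$, as $\lambda\to0$. They are attained by $\tilde\beta$ and $\hat\mu(\tilde\beta)$, and also by the ILR root and its Hájek estimator. If $\lambda\log N\to0$, that root is the global maximizer with probability tending to one.

### 3.3 Comparison with the pseudo-likelihood methods

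CLW and PILR use $\pi_{ri}$ only on $S_r$, whereas ILR also uses it on $S_c$. BGS discuss this difference in their Remark 8. We show that it can change the rate of convergence.

Let $n_r\to\infty$ with $n_r\le n_c=o(N)$, as when a large file is combined with a small survey. Fix $p$, $B\ge2$ and $\eta\in(0,1)$. Let $\mathcal C$ be the class of populations with logistic participation probabilities and outcomes in $[0,1]$ such that
$$
\|x_i\|\le B,\qquad N^{-1}\sum x_ix_i^T\succeq I/B,\qquad 1/B\le N\pi_{ci}/n_c\le B,
$$
$$
\#\{i:N\pi_{ri}/n_r\le t\}\le BNt^\eta\quad\text{for all }t>0. \tag{11}
$$
All reference probabilities are positive, but the weights may have a heavy tail. They may depend on design variables other than $x_i$. Put $r_N=n_r^{-\eta/(1+\eta)}$.

**Theorem 3.3 (Separation of the methods).** *Let the samples be independent Poisson samples.*

*(a) ILR estimates $\beta$ and $\mu$ with error $O_p(n_r^{-1/2})$, uniformly over $\mathcal C$. So does the method based on (3).*

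*(b) With probability tending to one, the CLW and PILR equations have roots that estimate $\beta$ and $\mu$ with error $O_p(r_N)$, uniformly over $\mathcal C$.*

*(c) Let $p=2$. Consider any estimator based on $N,n_c,n_r$ and the two unordered, unlinked lists $\{(x_i,y_i):i\in S_c\}$ and $\{(x_i,\pi_{ri}):i\in S_r\}$. For all large $N$, there is a population in $\mathcal C$ at which its error for $\mu$ is at least $r_N/100$ with probability at least $1/3$. The same holds for $\beta$.*

The proof is given in Appendix C.

Thus CLW and PILR attain the best rate that their inputs allow on this class. Trimming the weights, calibrating to the reference sample or adding an outcome model cannot close the gap to ILR, since part (c) covers all such modifications.

### 3.4 Two examples

The optimal rate can be faster than $\min(n_c,n_r)^{-1/2}$, even under (1). Let both probabilities be constant, with $n_r\le n_c\le N/2$. Let $x_i$ consist of an intercept and the indicator of a group with population share $f\le1/2$, where $fn_r\to\infty$. The vectors $\xi_i$ of the two groups are orthogonal, with lengths of order $(fn_r)^{-1/2}$ and $n_r^{-1/2}$. Hence
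$$
\omega+\rho\asymp n_c^{-1/2}+(f/n_r)^{1/2}.
$$

It can also be slower. Let $x_i=(1,v_i)^T$ with $v_i=\log(N/i)$, and let $\operatorname{logit}\pi_{ci}=\log(n/N)-av_i$ for a fixed $a>1$. Take $\pi_{ri}=n_r/N$, with $\log^2N\ll n_r\le n\le N$. Then $\pi_{ci}\asymp(n/N)(i/N)^a$, $n_c\asymp n$, $H\asymp n_rI$, $\lambda\to0$ and $\rho\asymp n_r^{-1/2}$. Splitting the population at $i/N=n^{-1/(1+a)}$ in both forms of (5) gives
$$
\omega+\rho\asymp n_c^{-1/(1+a)}+n_r^{-1/2}.
$$
Here the convenience sample limits the accuracy until its size reaches the order $n_r^{(1+a)/2}$.

## 4. Concluding remarks

ILR does not need the inclusion probabilities to be comparable across units. When the largest leverage is small, its accuracy is governed by $H$ for the model parameters and by $\omega+\rho$ for the mean, and these rates are locally optimal. Recording the reference probabilities for convenience sample units can improve the rate by a power of the sample size.

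The results concern rates rather than optimal constants, and they assume a correct participation model. This assumption matters most where $\pi_{ri}$ is very small, since the weights there are obtained by extrapolation. Theorem 3.2 is for Poisson sampling without auxiliary totals. Known totals, a highly balanced design or a nearly complete convenience sample can permit smaller errors, and we make no optimality claim in those cases.

## Appendix A. Proof of Theorem 3.1

In this appendix $C$ and $c$ are absolute constants that may change from line to line. Write $\gamma=\beta+H^{-1/2}u$ and $t_i=\xi_i^Tu$, so that $|t_i|\le\sqrt\lambda\|u\|$. We use the identities
$$
\sum m_is_i^2\xi_i\xi_i^T=I,\qquad
m_i=\pi_{ci}(1-\pi_{zi})=\pi_{ri}\pi_{zi}=\pi_{ci}(1-\pi_{zi})^2+\pi_{ri}\pi_{zi}^2. \tag{12}
$$
Put $\nu_i=\pi_{zi}(1+\pi_{ri})\in(0,1]$ and
$$
Q_i(t)=1+\pi_{ci}(e^t-1),\qquad Q_i^*(t)=1+\nu_i(e^t-1).
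$$
A scalar argument $t$ will mean that the linear predictor is shifted by $t$. Then
$$
\pi_{ci}(t)=\frac{\pi_{ci}e^t}{Q_i},\quad s_i(t)=\frac{s_i}{Q_i},\quad
\pi_{zi}(t)=\frac{\pi_{zi}e^t}{Q_i^*},\quad 1-\pi_{zi}(t)=\frac{(1-\pi_{zi})Q_i}{Q_i^*}. \tag{13}
$$

**Part (a).** The gradient of the log-likelihood in $u$ is
$$
G(u)=\sum\{I_{ci}F_{ci}(t_i)+I_{ri}F_{ri}(t_i)\}\xi_i,\qquad
F_{ci}=\frac{(1-\pi_{zi})s_i}{Q_i^*},\quad F_{ri}=-\frac{\pi_{zi}s_ie^t}{Q_iQ_i^*}.
$$
By (12),
$$
\pi_{ci}F_{ci}+\pi_{ri}F_{ri}=-m_is_i^2\,\frac{e^t-1}{Q_iQ_i^*}. \tag{14}
$$
Hence $EG(0)=0$. Applying D1 to each coordinate and using (12) gives $E\|G(0)\|^2\le\kappa p$.

On the complex disc $|t|\le1/2$ we have $|Q_i|,|Q_i^*|\ge1/3$. By Cauchy's estimates, the derivative of the fraction in (14) differs from 1 by at most $C|t|$ for $|t|\le1/4$. Therefore
$$
\|E\nabla G(u)+I\|\le C\sqrt\lambda\|u\|\qquad\text{for }\|u\|\le(4\sqrt\lambda)^{-1}.
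$$
Cauchy's estimates also bound the $k$th Taylor coefficients of $F_{ci}$ and $F_{ri}$:
$$
|F_{ci,k}|\le C2^k(1-\pi_{zi})s_i,\qquad |F_{ri,k}|\le C2^k\pi_{zi}s_i.
$$
Define the tensors
$$
T_k=\sum\{(I_{ci}-\pi_{ci})F_{ci,k}+(I_{ri}-\pi_{ri})F_{ri,k}\}\,\xi_i^{\otimes(k+1)}.
$$
Applying D1 to each entry gives, in the Frobenius norm,
$$
E\|T_k\|_F^2\le C\kappa4^k\sum m_is_i^2\|\xi_i\|^{2k+2}\le C\kappa p\,4^k\lambda^k.
$$
Let $W=\sum_{k\ge1}k(4\sqrt\lambda)^{1-k}\|T_k\|_F$. Minkowski's inequality gives $EW^2\le C\kappa p\lambda$. Differentiating the Taylor series of $G-EG$, we obtain
$$
\|\nabla G(u)+I\|\le C\sqrt\lambda\|u\|+W\qquad\text{for all }\|u\|\le(4\sqrt\lambda)^{-1}. \tag{15}
$$

Choose $c_0\le1/4$ so that $Cc_0\le1/4$ in (15), and let $\mathcal B=\{u:\|u\|\le c_0\lambda^{-1/2}\}$. The event
$$
W\le1/4,\qquad 2\|G(0)\|<\min(R,c_0\lambda^{-1/2})
$$
fails with probability at most $C\kappa p(\lambda+R^{-2})$. On this event $\nabla G\preceq-I/2$ throughout $\mathcal B$, so
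$$
u^TG(u)\le\|u\|\|G(0)\|-\|u\|^2/2\qquad(u\in\mathcal B).
$$
The right side is negative on the boundary of $\mathcal B$. The maximizer $\hat u$ of the likelihood over $\mathcal B$ is therefore interior. It is the only zero of $G$ in $\mathcal B$, and $\|\hat u\|\le2\|G(0)\|\le R$.

For the global statement, (13) gives $|\pi_{ci}(t)-\pi_{ci}|\ge c\pi_{ci}s_i|t|$ and $\pi_{ci}(t)\le2\pi_{ci}$ for $|t|\le1/4$. Hence $\Delta\ge c\sum m_is_i^2t_i^2=c\|u\|^2$ on $\mathcal B$. By (4), each term of $\Delta$ is nondecreasing along rays from $u=0$, so $\Delta\ge c/\lambda$ outside $\mathcal B$. By Theorem 2.1 with $V=p$, the likelihood everywhere outside $\mathcal B$ is smaller than at $u=0$, except on an event of the stated probability.

**Part (b).** Let $\tilde G(u)=H^{-1/2}\tilde S(\gamma)$. Its negative Jacobian is
$$
J(u)=\sum(I_{ci}+I_{ri})\,\pi_{zi}(t_i)\{1-\pi_{zi}(t_i)\}s_i(t_i)\,\xi_i\xi_i^T\succeq0,
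$$
so $\tilde G$ is the gradient of a concave function. Each nonzero scalar weight in this sum has logarithmic derivative $\{1-2\pi_{zi}(t)\}s_i(t)-\pi_{ci}(t)\in[-1,1]$. Hence $J(u)\succeq e^{-1}J(0)$ for $\|u\|\le\lambda^{-1/2}$.

By (12) and D1,
$$
\begin{gathered}
EJ(0)=\sum m_is_i\xi_i\xi_i^T\succeq I,\qquad E\|J(0)-EJ(0)\|_F^2\le\kappa p\lambda,\\
E\tilde G(0)=0,\qquad E\|\tilde G(0)\|^2\le\kappa Kp.
\end{gathered}
$$
Outside an event of the stated probability, $J(0)\succeq I/2$ and $2e\|\tilde G(0)\|<\min(R,\lambda^{-1/2})$. The argument of part (a) gives an isolated zero of norm at most $R$. The zero set is convex, so there is no other zero.

**Two lemmas.** Put $w_i=I_{ci}/(N\pi_{ci})$ and
$$
g_i(u)=\pi_{ci}/\pi_{ci}(t_i)=1+s_i(e^{-t_i}-1).
$$
For real $u$ we have $e^{-|t_i|}\le g_i\le e^{|t_i|}$.

**Lemma A.1.** *Under D1, $E|\sum w_ia_i-N^{-1}\sum a_i|\le2\sqrt\kappa\,\omega(a)$.*

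*Proof.* Split $a=a'+a''$ as in (5). Use $E|w_i-1/N|\le2/N$ for $a'$, and D1 for $a''$. ∎

**Lemma A.2.** *Fix $i,j$, and let $\sigma_k=s_it_i^k-s_jt_j^k$.*

*(i) If $u$ is real or complex and $|t_i|,|t_j|\le1$, then*
$$
|g_i(u)-g_j(u)|\le7(|\sigma_1|+|\sigma_2|)\le7\max(1,\|u\|^2)\,\delta_{ij}.
$$

*(ii) If $u$ is real and $|t_i|,|t_j|\le1/10$, then*
$$
|g_i(u)-g_j(u)|+|g_i(-u)-g_j(-u)|\ge0.4(|\sigma_1|+|\sigma_2|).
$$

*Proof.* We have $g_i(\pm u)-g_j(\pm u)=\sum_{k\ge1}(\mp1)^k\sigma_k/k!$ and
$$
\sigma_{k+2}=(t_i+t_j)\sigma_{k+1}-t_it_j\sigma_k.
$$
If $|t_i|,|t_j|\le\tau$, induction gives $|\sigma_k|\le(3\tau)^{k-2}\max(|\sigma_2|,3\tau|\sigma_1|)$. With $\tau=1$, the first inequality in (i) follows from $\sum_{k\ge2}3^{k-2}/k!<2$. The second follows from the definition of $\delta_{ij}$.

With $\tau=1/10$, the terms with $k\ge3$ total at most $0.06(|\sigma_1|+|\sigma_2|)$ in absolute value. For one choice of sign, the first two terms sum to $|\sigma_1|+|\sigma_2|/2$ in absolute value. This proves (ii). ∎

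**Part (c).** Let $\|u\|\le R\le\lambda^{-1/2}$ and $\bar g=N^{-1}\sum g_i$. Then $g_i\in[e^{-1},e]$, and Lemma A.2(i) gives $|g_i-\bar g|\le7R^2\delta_i$. If $S_c$ is not empty,
$$
\hat\mu(\gamma)-\mu=\frac{\sum w_ig_i\tilde y_i}{\sum w_ig_i}
=\frac{\bar g\sum w_i\tilde y_i+\sum w_i\tilde y_i(g_i-\bar g)}{\sum w_ig_i}. \tag{16}
$$
When $\sum w_i\ge1/2$, it follows that, simultaneously for all such $u$,
$$
|\hat\mu(\gamma)-\mu|\le2e^2\Big|\sum w_i\tilde y_i\Big|+14eR^2\sum w_i|\tilde y_i|\delta_i. \tag{17}
$$
When $\sum w_i<1/2$, outcomes in $[0,1]$ give $|\hat\mu(\gamma)-\mu|\le1\le2|\sum w_i-1|$. Take expectations, using Lemma A.1, $\sum\tilde y_i=0$ and $|\tilde y_i|\le1$.

**Part (d).** Integrating (15) from $0$ to $\hat u$ gives
$$
\|\hat u-G(0)\|\le(C\sqrt\lambda\|\hat u\|+W)\|\hat u\|=O_p(\sqrt\lambda),
$$
which is (6). Parts (a) and (c) give (7). If $\omega\to0$, then $\sum w_i\to1$ in probability, and (17) gives the rate for arbitrary outcomes.

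Uniformly in $i$, $g_i(\hat u)=1-s_i\xi_i^T\hat u+O_p(\lambda)$. Lemma A.1, applied to each coordinate, gives
$$
\sum w_i\tilde y_is_i\xi_i=N^{-1}H^{1/2}b+O_p\{\sqrt\lambda\,\omega(\tilde y)\}.
$$
Also $\|N^{-1}H^{1/2}b\|\le\sqrt\lambda M_y$ and $\sum w_i|\tilde y_i|=O_p(M_y)$. By (6), the numerator in (16) equals the leading term of (8) plus $O_p\{\sqrt\lambda\,\omega(\tilde y)+\lambda M_y\}$. That leading term is $O_p\{\omega(\tilde y)+\sqrt\lambda M_y\}$, and the denominator is $1+O_p(\omega+\sqrt\lambda)$. This proves (8). ∎

## Appendix B. Proof of Theorem 3.2

Constants may now depend on $p$ and $K$. We take $L\ge K$ sufficiently large and $\lambda_0\le1/100$ sufficiently small. Taking the trace in (12) gives $N\ge p/\lambda$, so $N$ may be assumed large.

We use the method of two priors (Tsybakov, 2009, Chapter 2) in the following form.

**Lemma B.1.** *Suppose that two priors on triples induce data laws $P_0,P_1$ at total variation distance at most $0.1$. Let $|\tau_1-\tau_0|\ge4r$. Suppose that under prior $j$, with probability at least $0.9$, the triple lies in $\mathcal N_L$ and the target is within $r$ of $\tau_j$. Then every estimator has error at least $r$ with probability at least $1/3$ at some member of $\mathcal N_L$.*

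*Proof.* The events $\{|T-\tau_j|<2r\}$, $j=0,1$, are disjoint. Hence $P_j(|T-\tau_j|\ge2r)\ge0.45$ for some $j$. Under that prior, with probability at least $0.35$, the triple lies in $\mathcal N_L$ and the error is at least $r$. ∎

**Construction of the priors.** Fix $y\in[0,1]^N$ and $\|u\|\le1$. Under the prior $\Pi_u$, the parameter is $\beta'=\beta+H^{-1/2}u$, and all copies of unit $i$ have outcome $y_i$. The $k_i$ are independent Poisson variables with means
$$
\theta_i=\begin{cases}g_i(u),&\pi_{ci}\ge\pi_{ri},\\ 1,&\pi_{ci}<\pi_{ri}.\end{cases}
$$
For each unit, this choice preserves the expected count in the sample that is more likely to contain it. Note that $\theta_i\in[1/2,2]$.

**Distance between the data laws.** Count the copies of unit $i$ that fall in both samples, in $S_c$ only, and in $S_r$ only. These counts determine the data. They are independent Poisson variables with means
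$$
\theta_i\pi_{ci}'\pi_{ri},\qquad \theta_i\pi_{ci}'(1-\pi_{ri}),\qquad \theta_is_i'\pi_{ri}.
$$
The Hellinger affinity between their laws under $\Pi_u$ and $\Pi_0$ is $e^{-h^2/2}$, where
$$
h^2=\sum\Big\{\big(\sqrt{\theta_i\pi_{ci}'}-\sqrt{\pi_{ci}}\big)^2+\pi_{ri}\big(\sqrt{\theta_is_i'}-\sqrt{s_i}\big)^2\Big\}.
$$
The total variation distance is thus at most $(1-e^{-h^2})^{1/2}\le h$.

If $\pi_{ci}\ge\pi_{ri}$, then $\theta_i\pi_{ci}'=\pi_{ci}$ and $\theta_is_i'=s_ie^{-t_i}$. The $i$th term is at most $\pi_{ri}t_i^2\le2m_it_i^2$.

If $\pi_{ci}<\pi_{ri}$, use $|\pi_{ci}'-\pi_{ci}|=|s_i'-s_i|\le2\pi_{ci}s_i|t_i|$ and $(\sqrt{z'}-\sqrt z)^2\le(z'-z)^2/z$. The $i$th term is at most $4\pi_{ci}t_i^2\le8m_it_i^2$.

By (9), $h^2\le8K\|u\|^2$. The distance is therefore at most $0.1$ whenever
$$
\|u\|\le\varepsilon:=(800K)^{-1/2}.
$$

**The priors concentrate on $\mathcal N_L$.** We show that (10) holds with $\Pi_u$-probability at least $0.95$.

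Each of $\theta_i$, $\pi_{ci}'/\pi_{ci}$ and $s_i'/s_i$ lies between $e^{-\sqrt\lambda}$ and $e^{\sqrt\lambda}$, and $m_i'$ is within the same factors of $m_i$. The size $N'$ has mean within these factors of $N$ and variance at most $2N$. The matrix
$$
H^{-1/2}H'H^{-1/2}=\sum k_im_i'(s_i')^2\xi_i\xi_i^T
$$
has mean between $e^{-4\sqrt\lambda}I$ and $e^{4\sqrt\lambda}I$. Its expected squared Frobenius distance from its mean is at most $Cp\lambda$. For small $\lambda_0$, the conditions on $N'$ and $H'$ therefore hold with probability at least $0.99$.

Next, $E\sum k_im_i'\|\xi_i\|^2\le CKp$. Assigning to each copy the optimal split in (5) of its original unit gives $E(N'\omega')\le CN\omega$.

To treat $\rho'$, note that
$$
s_i'\xi_i=-\nabla g_i(u)/g_i(u),\qquad s_i'\xi_i\xi_i^T=\nabla^2g_i(u)/g_i(u).
$$
By Lemma A.2(i), $|g_i-g_j|\le28\delta_{ij}$ on the complex ball of radius 2. Apply Cauchy's estimates on the discs $\{u+zv:|z|\le1\}$, with $v$ a real unit vector. They bound the gradient and Hessian of $g_i-g_j$ at $u$ by $C\delta_{ij}$. Moreover, $g_i(u)\ge1/2$, and $\nabla g_i(u)$ and $\nabla^2g_i(u)$ are bounded by absolute constants. Consequently
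$$
\|s_i'\xi_i-s_j'\xi_j\|+\|s_i'\xi_i\xi_i^T-s_j'\xi_j\xi_j^T\|\le C\delta_{ij}.
$$
When $H'\succeq H/2$, standardizing by $H'$ in place of $H$ increases the left side by a factor of at most 2. In that case
$$
(N')^2\rho'\le C\sum_{i\ne j}k_ik_j\delta_{ij},
$$
and the right side has expectation at most $CN^2\rho$. Markov's inequality, applied to these three expectations, gives the remaining conditions in (10) for large $L$.

**The bound for $\beta$.** For $a\ne0$, take $u=\varepsilon H^{-1/2}a/\|H^{-1/2}a\|$. The values of $a^T\beta'$ under $\Pi_u$ and $\Pi_0$ differ by $\varepsilon(a^TH^{-1}a)^{1/2}$. Lemma B.1 applies.

**The bound $c\omega$ for $\mu$.** In this step $U'=U$ and $\beta'=\beta$. Taking $d_i=N^{-1/2}$ in (5) shows that $\omega\ge N^{-1/2}$.

Suppose first that $\omega\ge160N^{-1/2}$, and let $d\ge0$ attain the maximum defining $\omega$. Draw independent Bernoulli outcomes, with means $1/2$ under one prior and $1/2+d_i/20$ under the other. The Kullback–Leibler divergence of the second data law from the first is at most $\sum\pi_{ci}d_i^2/100\le1/100$. By Pinsker's inequality, their distance is at most $0.1$. The prior means of $\mu$ differ by $\omega/20$. Under either prior, $\mu$ is within $2N^{-1/2}\le\omega/80$ of its mean with probability at least $15/16$. Lemma B.1 applies with $r=\omega/80$.

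Suppose instead that $\omega<160N^{-1/2}$, and draw independent Bernoulli$(1/2)$ outcomes. By (9) and Chebyshev's inequality, the number $M$ of units outside $S_c$ is at least $N/(2K)$ with probability at least $0.9$. Given the samples and the observed outcomes, $N\mu$ is a constant plus a Binomial$(M,1/2)$ variable, whose atoms are at most $M^{-1/2}$. For such $M$ and large $N$, the conditional probability that $|T-\mu|<(8\sqrt{KN})^{-1}$ is at most
$$
\big(\tfrac14\sqrt{N/K}+1\big)M^{-1/2}\le1/2.
$$
Hence the error is at least $c\omega$ with probability at least $0.45$ under the prior, and therefore for some fixed outcome vector.

**The bound $c\rho$ for $\mu$.** It remains to consider $\rho\ge C_*\omega$, where $C_*$ is a large constant. For $z\in\mathbb R^N$, write $\Gamma(z)=N^{-2}\sum_{i,j}|z_i-z_j|$.

Let $v$ be uniform on the unit sphere of $\mathbb R^p$. The maps $a\mapsto E|a^Tv|$ and $A\mapsto E|v^TAv|$ are norms on vectors and on symmetric matrices. They are therefore at least $c\|a\|$ and $c\|A\|$. Averaging Lemma A.2(ii) at $u=\varepsilon v$ over $v$, $i$ and $j$, we find a vector $u$ with
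$$
\|u\|=\varepsilon,\qquad \Gamma\{g(u)\}\ge c_*\rho,
$$
where $c_*>0$ depends only on $p$ and $K$. Fix this $u$.

The vector $d_i=s_i|t_i|\,1\{\pi_{ci}<\pi_{ri}\}$ is feasible in (5), because $|d_i|\le1$ and
$$
\sum\pi_{ci}d_i^2\le2\sum m_is_i^2t_i^2=2\varepsilon^2\le1.
$$
Since $|\theta_i-g_i(u)|\le2d_i$, we obtain $N^{-1}\sum|\theta_i-g_i(u)|\le2\omega$. For $C_*\ge8/c_*$ it follows that
$$
\Gamma(\theta)\ge c_*\rho-4\omega\ge c_*\rho/2.
$$

Let $\bar\theta$ be the average of the $\theta_i$, and use the outcomes $y_i=1\{\theta_i>\bar\theta\}$ in both $\Pi_0$ and $\Pi_u$. Put $\tau_0=N^{-1}\sum y_i$ and $\tau_1=\sum\theta_iy_i/\sum\theta_i$. Then
$$
\tau_1-\tau_0=\frac{\sum|\theta_i-\bar\theta|}{2N\bar\theta}\ge\frac{\Gamma(\theta)}8\ge\frac{c_*\rho}{16}.
$$
Under the corresponding prior, $N'(\mu'-\tau_j)=\sum k_i(y_i-\tau_j)$ has mean zero and variance at most $2N$. With probability at least $0.9$, therefore, (10) holds and
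$$
|\mu'-\tau_j|\le13N^{-1/2}\le13\omega\le13\rho/C_*.
$$
For $C_*=832/c_*$, Lemma B.1 applies with $r=c_*\rho/64$. Together with the preceding step, this gives the bound $c(\omega+\rho)$ in all cases. ∎

## Appendix C. Proof of Theorem 3.3

Constants may depend on $p$, $B$ and $\eta$, and all bounds are uniform over $\mathcal C$. Since $n_c=o(N)$, we may assume that all $s_i\ge1/2$.

**Part (a).** Choose $t_0\in(0,1)$ with $B^3t_0^\eta\le1/(2B)$. By (11), the units with $N\pi_{ri}/n_r>t_0$ contribute at least $I/(2B)$ to $N^{-1}\sum x_ix_i^T$. Each of them has $m_i\ge cn_r/N$. Thus $H\succeq cn_rI$, $\lambda=O(1/n_r)$ and $\rho=O(n_r^{-1/2})$. Also $\omega\le(B/n_c)^{1/2}$. Theorem 3.1 applies, with $K=4$ in part (b).

**Part (b).** Put $\zeta_i=N\pi_{ri}/n_r$ and $\tau=n_r^{-1/(1+\eta)}$, so that $r_N=\tau^\eta$. By (11), at most $BNr_N$ units have $\zeta_i\le\tau$. A dyadic decomposition gives
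$$
\frac1{N^2}\sum_{\zeta_i>\tau}\frac1{\pi_{ri}}\le\frac1{n_r}\sum_{k\ge0}\frac{B(2^{k+1}\tau)^\eta}{2^k\tau}\le Cr_N^2.
$$
The proof of Lemma A.1, applied to $S_r$ with this split, yields
$$
N^{-1}\sum(I_{ri}/\pi_{ri}-1)a_i=O_p(r_N) \tag{18}
$$
for any bounded deterministic $a_i$.

Divided by $n_c$, the gradients of the two pseudo-log-likelihoods have the form
$$
\Psi(\gamma)=\frac1{n_c}\sum\Big\{I_{ci}-\frac{I_{ri}}{\pi_{ri}}\pi_{ci}(\gamma)\Big\}\psi_i(\gamma)x_i.
$$
Here $\psi_i=1$ for CLW and $\psi_i(\gamma)=\{1-\pi_{ci}(\gamma)\}/\{1+\pi_{ci}(\gamma)\}$ for PILR. By (18), D1 and $n_c^{-1/2}\le r_N$,
$$
\Psi(\beta)=O_p(r_N),\qquad \nabla\Psi(\beta)=-\frac1{n_c}\sum\pi_{ci}s_i\psi_ix_ix_i^T+o_p(1).
$$
The deterministic matrix on the right is at most $-cI$. For $\|\gamma-\beta\|\le1$, the second derivatives of $\Psi$ are bounded by
$$
C\Big(n_c^{-1}\sum I_{ci}+N^{-1}\sum I_{ri}/\pi_{ri}\Big)=2C+o_p(1).
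$$
With probability tending to one, the pseudo-log-likelihood divided by $n_c$ is therefore uniformly strongly concave on a fixed ball about $\beta$. As in Appendix A, it has a stationary point at distance $O_p(r_N)$ from $\beta$. At this point $\max_i|g_i-1|=O_p(r_N)$, so (16) gives an error of $O_p(n_c^{-1/2}+r_N)=O_p(r_N)$ for the mean.

**Part (c).** Let $k=\lfloor Nr_N/40\rfloor$, which tends to infinity. We construct two populations of size $N$, with $x_i=(1,v_i)^T$, $v_i\in\{-1,1\}$ and $y_i=1\{v_i=1\}$.

Both contain $\lfloor N/2\rfloor-k$ ordinary units with $v=-1$ and $\lceil N/2\rceil-k$ ordinary units with $v=1$. Both also contain $2k$ special units with $\pi_{ri}=\tau n_r/N$. In the first population, $k$ special units have each value of $v$. In the second, all special units have $v=1$. The ordinary units share the reference probability that makes $\sum\pi_{ri}=n_r$. It lies between $n_r/N$ and $n_r/(N-2k)<1$.

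In either population, let $N_v$ be the size of group $v$, and give its units participation probability $n_c/(2N_v)$. The logistic model is saturated, so it holds. Since $2k\le N\tau^\eta$, condition (11) holds, and both populations belong to $\mathcal C$ for large $N$. Their means differ by $k/N$. From the first population to the second, the log-odds of participation fall in group $1$ and rise by at least $2k/N$ in group $-1$. The slopes therefore differ by at least $k/N$.

The probability that $S_r$ contains a special unit is at most
$$
2k\tau n_r/N\le r_N\tau n_r/20=1/20.
$$
Hence the two laws of the reference list are within total variation distance $1/20$.

The convenience list is determined by two independent Binomial$(N_v,n_c/(2N_v))$ counts. The total variation distance between Binomial$(M,q)$ and Poisson$(Mq)$ is at most $q$ (Barbour and Hall, 1984). Under both populations, the counts are thus within $O(n_c/N)=o(1)$ of two independent Poisson$(n_c/2)$ variables.

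The lists are independent, so the two laws of the data are within $1/20+o(1)$. For either target, any estimator therefore has error at least $k/(2N)$ with probability at least $19/40-o(1)$ at one of the two populations. For large $N$ this probability exceeds $1/3$, and $k/(2N)\ge r_N/100$. ∎
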